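\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\title{The Complexity of Equilibrium Existence in Coordination Mechanisms with Rank-Based Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a coordination mechanism, selfish jobs choose machines, and every machine orders its jobs by a priority list. With rank-based utilities, a job cares first about its position in the order of completion, and only then about its completion time. Lavie and Tamir proved that, on identical machines, deciding whether such a game has a pure Nash equilibrium (NE) is NP-complete when the job lengths are in $\{1,2\}$. They left open the case of unit-length jobs, even on a constant number of machines greater than two.

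We resolve both questions for identical machines. We first show that the problem is NP-complete for unit-length jobs, already when there are only twice as many jobs as machines. With lengths given in binary, it is NP-complete even on two machines that both apply the longest-first policy. In contrast, for $n$ jobs with lengths in $\{1,\ldots,P\}$ on $m$ machines, we find a NE, or report that none exists, in time $(mP)^{O(mP)}\cdot n$. For unit-length jobs this is $2^{O(m\log m)}\cdot n$, and we prove that time $2^{o(m\log m)}\cdot n^{O(1)}$ is impossible under the Exponential Time Hypothesis.
\end{abstract}

\section{Introduction}

When the users of a scheduling system choose their own machines, the designer cannot dictate the assignment. The designer can still decide in which order each machine serves the jobs that select it. A collection of such local policies is called a \emph{coordination mechanism}~\cite{CKN04}. If the machines are identical, their policies are priority lists, and every job wants to finish early, then a stable assignment exists and can be found greedily.

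The picture changes when the users compete, and finishing ahead of the others matters more than finishing early. Lavie and Tamir~\cite{LT25} introduced coordination mechanisms with such \emph{rank-based utilities}. They observed that a pure Nash equilibrium may fail to exist, and their main hardness result states that deciding existence is NP-complete on identical machines with job lengths in $\{1,2\}$. Their reduction uses both lengths, as well as an unbounded number of machines. The primary open question in~\cite{LT25} concerns unit-length jobs with machine-dependent priority lists, on an arbitrary number of machines or on a constant number greater than two.

In this work we determine the roles that the job lengths and the number of identical machines play in this hardness. The problem remains NP-complete when all the lengths are $1$, and it remains NP-complete on two machines if the lengths are unrestricted. When both the number of machines and the largest (integer) length are bounded, it can be solved in linear time.

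\subsection{Notation and Problem Statements}

A game consists of a set $J$ of $n$ jobs, where job $j$ has a positive integer length $p_j$, and of $m\ge 2$ machines $M_1,\ldots,M_m$. Throughout the paper the machines are identical and have speed $1$. Machine $M_i$ has a \emph{priority list} $\pi_i$, which is a linear order of $J$. We write $j\prec_i j'$ if $j$ strictly precedes $j'$ in $\pi_i$.

A \emph{profile} $s$ assigns every job to a machine. Each machine processes its jobs in the order of its list, from time $0$ and without idle time. The \emph{load} of a machine is the total length of its jobs. Let $S_j(s)$ and $C_j(s)=S_j(s)+p_j$ be the starting time and the completion time of job $j$. Let $S_j^i(s)$ be the total length of the jobs $y\prec_i j$ that are assigned to $M_i$. This is the time at which $j$ would start on $M_i$, and we say that $M_i$ \emph{reaches} $j$ at that time. We omit $s$ when it is clear.

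The rank of a job is its position in the order of completion, with ties averaged:
\[
rank_j(s)=1+\bigl|\{y: C_y(s)<C_j(s)\}\bigr|+\tfrac12\bigl|\{y\ne j: C_y(s)=C_j(s)\}\bigr|.
\]
A deviation of a job to another machine is \emph{beneficial} if it lowers the job's rank, or keeps its rank and lowers its completion time. A \emph{pure Nash equilibrium} (NE) is a profile with no beneficial deviation. We study the problem of deciding whether a given game has a NE. It is in NP, as a profile has only $n(m-1)$ deviations. Running times refer to the standard RAM model.

\begin{definition}
A profile $s$ is \emph{$d$-stable} if $S_j(s)\le S_j^i(s)+d$ for every job $j$ and machine $M_i$. It is \emph{cost-stable} if it is $0$-stable, that is, if every job is on a machine that reaches it earliest.
\end{definition}

\subsection{Rank-Based vs. Cost-Based Stability}

A job that leaves its machine lets the jobs behind it advance, so it may lose rank even though it finishes earlier. This cannot happen when it saves enough time.

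\begin{claim}\label{cl:gain}
If $S_j^i(s)\le S_j(s)-p_j$, then the deviation of $j$ to $M_i$ is beneficial. If $S_j^i(s)\ge S_j(s)+p_j$, then it is not. In particular, if all lengths are at most $P$, then every NE is $P$-stable.
\end{claim}

\begin{proof}
Let $s'$ be the profile after the deviation. In the first case $C_j(s')\le S_j(s)$. Consider a job $y\ne j$ with $C_y(s')\le C_j(s')$. It did not follow $j$ on its old machine, since such jobs complete after time $S_j(s)$ in $s'$. Hence $C_y(s)\le C_y(s')<C_j(s)$. So the rank of $j$ does not increase, while its completion time decreases. In the second case, the first case applies to the reverse deviation, so $j$ strictly prefers $s$ to $s'$.
\end{proof}

The next characterization is essentially that of~\cite[Section 3.1]{LT25}. We prove it in the form that we need.

\begin{claim}\label{cl:unit}
In a game with $n=\ell m$ unit-length jobs, a profile is a NE iff it is cost-stable, all loads equal $\ell$, and every machine prioritizes its last job over the last jobs of all other machines.
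\end{claim}

\begin{proof}
By Claim~\ref{cl:gain}, a deviation of a unit job is beneficial if it lowers its completion time, and is not beneficial if it raises it. Thus a NE is cost-stable. In a cost-stable profile the loads differ by at most one, so they all equal $\ell$.

In such a profile, consider a deviation that keeps the completion time $k$ of the job. If $k<\ell$, then exactly $m$ jobs complete at each of the times $1,\ldots,k$, both before and after the deviation, and the rank is unchanged. If $k=\ell$, then the number of jobs that complete at time $\ell$ drops to $m-1$, and the rank drops by $\frac12$. A deviation of the latter kind exists iff some machine prioritizes the last job of another machine over its own last job.
\end{proof}

\subsection{Related Work}

Coordination mechanisms are due to Christodoulou et al.~\cite{CKN04}, who analyzed the longest-processing-time-first (LPT) policy. Ravindran Vijayalakshmi et al.~\cite{RST21} studied arbitrary priority lists for jobs that minimize their completion time. In that model a NE always exists on identical machines, and deciding existence is NP-complete on related machines. Borenstein and Tamir~\cite{BT26} obtained NP-completeness on identical machines when the length of a job depends on its starting time. Rosner and Tamir~\cite{RT23} studied rank-based utilities in scheduling games without priority lists.

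The closest work is that of Lavie and Tamir~\cite{LT25}. In addition to the hardness result for lengths in $\{1,2\}$, they treat unit-length jobs in two cases: they characterize the games with a NE on identical machines with a global priority list, and give linear-time algorithms for two machines, identical or related. We are not aware of a later improvement of these results.

With unit-length jobs, greedy schedules correspond to \emph{recursively balanced picking sequences}, where the machines are the agents and the jobs are the items. Aziz et al.~\cite{AWX15} characterized the outcomes of these sequences and proved hardness of several questions about the items that an agent can obtain. Flammini and Gilbert~\cite{FG19} studied the manipulation of a fixed picking sequence. Their dynamic program describes the set of picked items by one position in each agent's list, and is polynomial for a fixed number of agents. They also bound the number of states by comparison with a reference run, as we do by a different argument. Their problem is W[1]-hard in the number of agents, whereas ours is fixed-parameter tractable for unit-length jobs.

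Our running-time lower bound borrows two ideas. Packing logarithmically many variables into one object with a large domain follows Lokshtanov et al.~\cite{LMS18}. The process behind our switch gadget is chip-firing on the integer line, analyzed by Anderson et al.~\cite{ALS89}.

\subsection{Our Results}

All our results are for identical machines.

In Section~\ref{sec:hard} we strengthen the hardness theorem of~\cite{LT25}: deciding whether a NE exists is NP-complete for unit-length jobs, even if $n=2m$ (Theorem~\ref{thm:unit}). We also show that, with lengths given in binary, the problem is NP-complete for two machines that share the LPT priority list (Theorem~\ref{thm:two}).

In Section~\ref{sec:alg} we consider lengths in $\{1,\ldots,P\}$. We show that in every NE each job completes within $5m^2P$ time units of its completion time in a greedy schedule, regardless of $n$ (Theorem~\ref{thm:close}). This yields an algorithm that decides whether a NE exists, and finds one if so, in time $(mP)^{O(mP)}\cdot n$ (Theorem~\ref{thm:alg}). In particular, on any fixed number of machines, linear time suffices for unit-length jobs and for lengths in $\{1,2\}$.

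In Section~\ref{sec:eth} we show that, for unit-length jobs, the exponent $O(m\log m)$ in this running time is optimal up to a constant factor, assuming the Exponential Time Hypothesis (Theorem~\ref{thm:eth}).

\section{Computational Complexity}\label{sec:hard}

\subsection{Machine-Dependent Priority Lists and Unit-Length Jobs}

We first show that one additional machine can confine every machine to a prescribed prefix of its priority list. This tool is used again in Section~\ref{sec:eth}.

\begin{definition}
A \emph{list system} consists of $m$ machines, $\ell m$ unit-length jobs, and a \emph{short list} $\lambda_i$ for each machine $M_i$, which is an ordered subset of the jobs. An \emph{assignment} gives every job to a machine whose short list contains it, and each machine processes its jobs in the order of its short list. An assignment is a \emph{solution} if all loads equal $\ell$, and
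\begin{equation}\label{eq:sol}
C_y\le\min\{C_x,\ell-1\}\quad\text{whenever $x$ is assigned to $M_i$ and $y$ precedes $x$ in $\lambda_i$.}
\end{equation}
\end{definition}

\begin{claim}\label{cl:guard}
Given a list system, one can construct in polynomial time a game with $m+1$ machines and $\ell(m+1)$ unit-length jobs that has a NE iff the system has a solution.
\end{claim}

\begin{proof}
Add a \emph{guard} machine whose short list $(g_1,\ldots,g_\ell)$ consists of new jobs. Fix an order $\rho$ of all the jobs that begins with $g_\ell$. The priority list of each machine is its short list, followed by the remaining jobs in the order $\rho$.

Given a solution, assign $g_1,\ldots,g_\ell$ to the guard. Then \eqref{eq:sol} holds for the guard as well. Let $y$ be a job that is not on $M_i$. If $y$ follows all the jobs of $M_i$ in $\pi_i$, then $S_y^i=\ell>S_y$. Otherwise, let $x$ be the first job on $M_i$ with $y\prec_i x$. Since $\lambda_i$ is a prefix of $\pi_i$, condition \eqref{eq:sol} gives $S_y\le S_x=S_y^i$, and shows that $y$ is not last on its machine. By Claim~\ref{cl:unit}, the profile is a NE.

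Conversely, consider a NE, and let $V$ be the set of last jobs. By Claim~\ref{cl:unit}, all loads equal $\ell$, and the last job of each machine is the first member of $V$ in its priority list. Say that a machine \emph{overflows} if it processes a job outside its short list. The last job of such a machine is outside its short list. Its short list therefore avoids $V$, and its last job is the first member of $V$ in $\rho$. Hence at most one machine overflows.

If the guard overflows, then some job $g_k$ is on another machine, which overflows too, a contradiction. So the guard processes $g_1,\ldots,g_\ell$. Now the first member of $V$ in $\rho$ is $g_\ell$, which is on the guard, so no machine overflows. Finally, let $x$ be on $M_i$ and let $y$ precede $x$ in $\lambda_i$. Cost-stability gives $S_y\le S_y^i\le S_x$. Also $y\notin V$, since it precedes the last job of $M_i$ in $\pi_i$. This proves \eqref{eq:sol}.
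\end{proof}

\begin{theorem}\label{thm:unit}
Deciding whether a coordination mechanism with rank-based utilities has a NE is NP-complete, even if the machines are identical, all jobs have unit length, and $n=2m$.
\end{theorem}

\begin{proof}
We reduce from 3SAT~\cite{GJ79}. Given a formula $\varphi$ with three literals in each clause, we construct a list system with $\ell=2$.
\begin{enumerate}
\item For every variable $x$ there are four jobs, $a_x$, $b_x$ and the \emph{literal jobs} $x,\bar x$. There are two machines, with short lists
\[
(a_x,\ x,\ b_x)\qquad\text{and}\qquad(a_x,\ \bar x,\ b_x).
\]
\item For every clause $c=(z_1\vee z_2\vee z_3)$ there are six new jobs, $a_c,a'_c,t_c^1,t_c^2,t_c^3,b_c$. There are three machines, with short lists
\[
(a_c,\ a'_c,\ t_c^r,\ z_r,\ b_c),\qquad r=1,2,3,
\]
where $z_r$ is the corresponding literal job.
\end{enumerate}
There are twice as many jobs as machines. For $\ell=2$, condition \eqref{eq:sol} says that every job that precedes the last job of a machine in its short list completes at time $1$.

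\begin{claim}
If $\varphi$ is satisfiable, then the system has a solution.
\end{claim}

\begin{proof}
Fix a satisfying assignment. For a variable $x$ with true literal $z$ and false literal $\bar z$, give $z,b_x$ to the variable machine that lists $z$, and give $a_x,\bar z$ to the other one. For a clause $c$, choose $r$ such that $z_r$ is true, and let $r',r''$ be the other two indices. Give $t_c^r,b_c$ to machine $r$ of the clause, give $a_c,t_c^{r'}$ to machine $r'$, and give $a'_c,t_c^{r''}$ to machine $r''$.

The jobs that complete at time $1$ are the jobs $a_x,a_c,a'_c$, the true literals, and the chosen jobs $t_c^r$. In every short list, only such jobs precede the machine's last job.
\end{proof}

\begin{claim}
If the system has a solution, then $\varphi$ is satisfiable.
\end{claim}

\begin{proof}
The two machines of a variable $x$ list only four jobs, so they process exactly these jobs. Two of them complete at time $1$, and one of the two is $a_x$, which heads both lists. Thus at most one of $x,\bar x$ completes at time $1$. It follows that some truth assignment makes true all the literals that complete at time $1$.

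For a clause $c$, job $b_c$ is the last job of some machine $r$ of that clause. Since $z_r$ precedes $b_c$ in its short list, $z_r$ completes at time $1$. So $c$ is satisfied.
\end{proof}

The two claims and Claim~\ref{cl:guard} prove the theorem.
\end{proof}

The load $2$ in Theorem~\ref{thm:unit} is the smallest possible. If there are $n\le m$ unit jobs, then in a NE every job is alone on its machine. It must also head that machine's list, as a job that precedes it would gain by joining it. Conversely, every such profile is a NE. So in this case a NE exists iff every job heads some list.

\subsection{Two Machines and a Global Priority List}

We next restrict the machines instead of the lengths. The reduction uses pairs of jobs with rapidly decreasing lengths. A job is deterred from deviating by the shorter jobs behind it, and this leaves us free to choose how each pair is split.

\begin{theorem}\label{thm:two}
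With job lengths given in binary, deciding whether a game has a NE is NP-complete, even for two identical machines that both apply LPT, and jobs of distinct lengths.
\end{theorem}

\begin{proof}
We reduce from Partition~\cite{GJ79}. The input consists of positive integers $w_1\ge\cdots\ge w_k$, with $k\ge2$ and sum $W$, and the question is whether they can be divided into two parts of equal sum. Let $B_i=4^{k+2-i}W$. For $1\le i\le k$, \emph{pair $i$} consists of a job $x_i$ of length $B_i+w_i$ and a job $y_i$ of length $B_i$. One more job, $z$, has length $1$. Thus $n=2k+1$.

Let $R_i$ be the total length of $z$ and the pairs $i+1,\ldots,k$. We have $R_i\le\frac23B_i+W+1$ and $B_i\ge16W$, so
\begin{equation}\label{eq:scale}
R_i+W<B_i.
\end{equation}
In particular, the lengths are distinct, and the LPT order is $x_1,y_1,\ldots,x_k,y_k,z$. A pair is \emph{split} if its jobs are on different machines. When we consider pair $i$, we denote by $A_1,A_2$ the loads that the pairs $1,\ldots,i-1$ put on $M_1,M_2$. If these pairs are split, then $|A_1-A_2|\le W$.

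\begin{claim}
If the game has a NE, then a partition exists.
\end{claim}

\begin{proof}
Consider a NE, and suppose that pair $i$ is the first pair that is not split, say with both jobs on $M_1$. The last job $u$ on $M_1$ starts no earlier than $A_1+B_i$. By \eqref{eq:scale}, the load of $M_2$ is at most $A_2+R_i<A_1+B_i$. So $u$ has the worst possible rank $n$, and it can lower its completion time, a contradiction. Hence all pairs are split.

Suppose that the $k$ pairs put more load on one machine, say $M_1$. The difference is at least $1$. Job $z$ is on $M_2$, since otherwise it has rank $n$ and can lower its completion time. The last job $u$ on $M_1$ then satisfies $C_u\ge C_z$, and its rank is at least $n-\frac12$. After deviating to $M_2$ it precedes $z$ and has rank at most $n-1$, a contradiction. So the pairs put equal loads on the machines, and the positions of $x_1,\ldots,x_k$ define a partition.
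\end{proof}

\begin{claim}
If a partition exists, then the game has a NE.
\end{claim}

\begin{proof}
Split all the pairs so that they put equal loads on the two machines, and put $z$ with $x_k$. Job $z$ has rank $n$ and the same completion time on both machines. Since $B_i>W$, a job of pair $i$ completes after all jobs of earlier pairs, whichever machine it chooses. Therefore the jobs of pair $i$ have rank at most $2i$. The jobs of pair $k$ are tied, and have rank $2k-\frac12$.

Let a job $u$ of pair $i$ deviate from $M_a$ to $M_b$. The jobs that followed it on $M_a$ now complete by time $A_a+R_i<A_b+B_i$, and hence before $u$. These are $k-i$ jobs of later pairs, and possibly $z$. If $u=y_i$, then $x_i$ also completes before $u$. So the new rank of $u$ is at least
\[
2i-1+(k-i)+e,
\]
where $e$ counts which of the two conditions ``$u=y_i$'' and ``$z$ is on $M_a$'' hold.

If $k-i+e\ge2$, then the rank increases. If $i=k$, then $e=1$, and the rank increases to at least $2k$. In the remaining case $i=k-1$ and $e=0$, so $u=x_{k-1}$ and $y_k$ is on $M_a$. The new rank is at least $2i$, so it is no better than the old one. Equality of the loads gives $A_a+w_{k-1}=A_b+w_k$. Thus $A_b\ge A_a$, and the completion time does not decrease either.
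\end{proof}

The lengths have polynomially many bits, so the two claims prove the theorem.
\end{proof}

\section{Bounded Job Lengths - Equilibrium Existence and Computation}\label{sec:alg}

In this section the job lengths are in $\{1,\ldots,P\}$, and the priority lists are arbitrary.

\subsection{The Distance from a Greedy Schedule}

We start from the greedy algorithm used in~\cite{LT25}: repeatedly choose a least loaded machine, and give it the first unassigned job in its list. This takes time $O(mn)$. Let $g$ be its output, for any tie-breaking. When a job $j$ is assigned, every machine has load at least $S_j(g)$, and prioritizes over $j$ all the jobs it has received so far. Hence $g$ is cost-stable. Its makespan satisfies $C_{max}(g)\le p(J)/m+P$, where $p(J)=\sum_jp_j$.

A NE may disagree with $g$ on the machines of many jobs. We show that the effects of these disagreements do not accumulate over time.

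\begin{theorem}\label{thm:close}
If $s$ and $s'$ are $P$-stable profiles, then $|C_j(s)-C_j(s')|\le5m^2P$ for every job $j$. In particular, this holds when $s$ is a NE and $s'=g$.
\end{theorem}

\begin{proof}
Cut every job $j$ into unit \emph{pieces} $(j,1),\ldots,(j,p_j)$. \emph{Slot} $t$ is the interval $(t-1,t]$. Let $\sigma(q)$ and $\sigma'(q)$ be the slots of piece $q$ in $s$ and in $s'$. For every machine and every slot $t\le0$, add a dummy piece that occupies this machine and slot in both schedules. For integers $h,t$, define
\[
E(h,t)=\bigl|\{q:\ \sigma(q)\le t,\ \sigma'(q)>h\}\bigr|.
\]
Call a machine \emph{$(h,t)$-covered} if in $s'$ it is busy in all slots up to $h$, and all its pieces $q$ in these slots satisfy $\sigma(q)\le t$. Let $a(h,t)$ be the number of such machines. Both $E$ and $a$ are non-increasing in $h$ and non-decreasing in $t$. Changing one argument by $1$ changes $E$ by at most $m$. Let $K=2P$.

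\begin{claim}
For all integers $h,t$,
\begin{align}
E(h-1,t)-E(h,t)&\ge a(h,t),\label{eq:h}\\
E(h,t)-E(h,t-1)&\le a(h-K,t+K).\label{eq:t}
\end{align}
\end{claim}

\begin{proof}
The left side of \eqref{eq:h} counts the pieces with $\sigma'(q)=h$ and $\sigma(q)\le t$. Every $(h,t)$-covered machine contributes one.

The left side of \eqref{eq:t} counts the machines $M_i$ that process, in slot $t$ of $s$, a piece $q$ with $\sigma'(q)>h$. We show that every such machine is $(h-K,t+K)$-covered. If $q$ is a dummy, then $h<t\le0$ and this is immediate. Otherwise $t\ge1$, and $q$ belongs to a job $x$ with $S_x(s)<t$ and $S_x(s')>h-P$. Since $s'$ is $P$-stable, $S_x^i(s')>h-K$. So in $s'$, every positive slot of $M_i$ up to $h-K$ is occupied by a job $y\prec_i x$. Since $s$ is $P$-stable and assigns $x$ to $M_i$, every such job satisfies
\[
C_y(s)\le S_y(s)+P\le S_y^i(s)+2P\le S_x(s)+2P<t+K.
\]
The dummy pieces of $M_i$ also have slots below $t+K$.
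\end{proof}

We use these inequalities to bound $E$ on $m+1$ diagonals simultaneously. Let $D=10mP$, and for $0\le k\le m$ let
\[
\delta_k=\Bigl(k-\frac m2\Bigr)D,\qquad F_k=\frac{k^2D}{2}.
\]

\begin{claim}
For every $0\le k\le m$, if $t-h=\delta_k$, then $E(h,t)\le F_k$.
\end{claim}

\begin{proof}
Suppose first that $\min\{h,t\}\le0$. The schedules agree on the non-positive slots, so every piece counted by $E(h,t)$ has $h<\sigma(q)\le t$. Thus $E(h,t)\le\max\{0,m\delta_k\}\le F_k$, because $F_k-m\delta_k=(m-k)^2D/2$. This covers all pairs with $h+t\le1$. We proceed by induction on $h+t$, for all $k$ together, and distinguish three cases.

\emph{Case 1: $a(h-K,t+K)\ge k+1$.} Then $k<m$. Let $v=D-2K>0$. The induction hypothesis applies to $(h-K-v,t+K)$, which is on diagonal $k+1$. By monotonicity and $v$ applications of \eqref{eq:h},
\begin{align*}
E(h,t)\le E(h-K,t+K)&\le F_{k+1}-(k+1)v\\
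&=F_k-\frac D2+2K(k+1)\le F_k.
\end{align*}

\emph{Case 2: $a(h,t-1)\le k-1$.} Then $k>0$. Let $v=D-2K-1>0$. The induction hypothesis applies to $(h+K,t-K-1-v)$, which is on diagonal $k-1$. For every $t'\le t-K-1$, inequality \eqref{eq:t} gives $E(h+K,t')-E(h+K,t'-1)\le a(h,t-1)\le k-1$. Hence
\begin{align*}
E(h,t)&\le E(h+K,t-K-1)+m(2K+1)\\
&\le F_{k-1}+(k-1)v+m(2K+1)\le F_k-\frac D2+m(2K+1)\le F_k.
\end{align*}

\emph{Case 3: $a(h-K,t+K)\le k\le a(h,t-1)$.} By \eqref{eq:t}, then \eqref{eq:h}, and then the induction hypothesis,
\[
E(h,t)\le E(h,t-1)+k\le E(h-1,t-1)\le F_k.\qedhere
\]
\end{proof}

For $k=0$ the claim gives $E(t+5m^2P,t)=0$ for every $t$. That is, $\sigma'(q)\le\sigma(q)+5m^2P$ for every piece $q$. Exchanging $s$ and $s'$ gives the opposite inequality. The last statement of the theorem follows from Claim~\ref{cl:gain}.
\end{proof}

\subsection{A Fixed-Parameter Algorithm}

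By Theorem~\ref{thm:close}, only a few pieces can occupy a given slot in a NE. We now search over these candidates, one slot at a time.

\begin{theorem}\label{thm:alg}
For a game with $m$ identical machines and $n$ jobs with lengths in $\{1,\ldots,P\}$, one can decide whether a NE exists, and compute one if so, in time $(mP)^{O(mP)}\cdot n$.
\end{theorem}

\begin{proof}
Compute $g$, and let $\Lambda=5m^2P$ and $U=C_{max}(g)+\Lambda$. A \emph{table} has a row for every machine and a column for every slot $1,\ldots,U$. A cell in column $u$ is either empty, or holds a piece whose slot in $g$ is within $\Lambda$ of $u$. Thus a cell has at most $m(2\Lambda+1)+1$ possible values. A table is \emph{valid} if the following conditions hold.
\begin{enumerate}
\item[(T1)] Each row $i$ holds a sequence of whole jobs, strictly increasing in $\prec_i$, each with its pieces in order. The sequence starts in column $1$, has no gaps, and is followed by empty cells only.
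\item[(T2)] If $(j,1)$ appears in a column $u>P+1$, then in every row $i$, column $u-P-1$ holds a piece of a job $y\prec_i j$.
\item[(T3)] No piece appears twice within $P+1$ consecutive columns.
\item[(T4)] Exactly $mU-p(J)$ cells are empty.
\end{enumerate}

\begin{claim}\label{cl:valid}
The valid tables are exactly the schedules of the $P$-stable profiles.
\end{claim}

\begin{proof}
For the schedule of a profile, (T2) says precisely that $S_j^i\ge S_j-P$ for all $i$ and $j$. By Theorem~\ref{thm:close}, the schedule of a $P$-stable profile forms a table, and it clearly satisfies the other three conditions.

Conversely, consider a valid table. Suppose that $(j,1)$ appears in row $i$ and column $u'$, and in another cell, in a column $u\ge u'$. By (T3), $u-P-1\ge u'$. By (T1), the cell of row $i$ in column $u-P-1$ is empty, or belongs to $j$ or to a job that follows $j$ in $\pi_i$. This contradicts (T2). So every job appears at most once, and by (T4), exactly once. The table is therefore the schedule of a profile, which is $P$-stable by (T2).
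\end{proof}

\begin{claim}\label{cl:local}
Let job $j$ start at time $S$ in a valid table. Whether $j$ has a beneficial deviation can be determined from the columns $u$ with $S-2P<u<S+3P$, in time polynomial in $m$ and $P$.
\end{claim}

\begin{proof}
Consider a deviation to $M_i$. The jobs on $M_i$ that precede $j$ in $\pi_i$ occupy the first $S_j^i\ge S-P$ cells of row $i$. So the given columns show whether $S_j^i\ge S+P$, and if not, they determine $S_j^i$. In the former case the deviation is not beneficial, by Claim~\ref{cl:gain}.

In the latter case, both the old and the new completion time of $j$ lie strictly between $S-P$ and $S+2P$. The completion time of any other job changes by $0$ or $\pm p_j$, according to its machine and its priority relative to $j$. A job that completes by time $S-2P$ is thus ahead of $j$ in both profiles, and a job that completes at time $S+3P$ or later is behind $j$ in both. The last pieces of all the remaining jobs lie in the given columns. These columns therefore determine the changes in the rank and in the completion time of $j$.
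\end{proof}

Every NE is $P$-stable. By the two claims, the NE profiles are exactly the valid tables in which no job fails the test of Claim~\ref{cl:local}. Apart from (T4), all these requirements are conjunctions of tests on at most $5P$ consecutive columns.

We fill the table from left to right by dynamic programming. A state records the last $5P$ columns and the number of empty cells so far, which may not exceed $mU-p(J)\le m(P+\Lambda)$. A transition appends a column, and is allowed if it passes all the tests whose last column it supplies. A NE exists iff some state that satisfies (T4) is reachable after column $U$. In this case we recover the NE by following predecessor pointers.

The number of states and transitions per column is $(mP)^{O(mP)}$, and there are $U\le nP+\Lambda$ columns. The running time follows.
\end{proof}

\section{Unit-Length Jobs - The Dependence on the Number of Machines}\label{sec:eth}

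For unit-length jobs, Theorem~\ref{thm:alg} gives running time $2^{O(m\log m)}\cdot n$. We now prove a matching lower bound. The \emph{Exponential Time Hypothesis} (ETH)~\cite{IP01} asserts that, for some $\varepsilon>0$, 3SAT on $N$ variables cannot be solved in time $2^{\varepsilon N}$ times a polynomial in the size of the formula.

The idea is that a machine can store $\Theta(\log m)$ bits in the delay with which it advances along its list. We create large delays with the following gadget. A job is \emph{private} if it appears in only one short list. As for profiles, an assignment is \emph{cost-stable} if every job is given to a machine that reaches it earliest, among the machines that list it.

\begin{claim}\label{cl:switch}
Let $D\ge1$ and $T=D^3$. In time polynomial in $D$, one can construct short lists for $2D$ machines, and two cost-stable assignments, called \emph{early} and \emph{late}, with the following properties. One machine, the \emph{output}, has load $T$ in the early assignment and $T+D$ in the late one. Every other machine has load at most $T$ in both.
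\end{claim}

\begin{proof}
Start with empty lists and two empty assignments $\alpha,\beta$. Let $d_i$ be the load of machine $i$ in $\alpha$ minus its load in $\beta$. As long as $|d_i|<D$ for all $i$, there are two machines $i,i'$ with $d_i=d_{i'}$, and we perform the following step. Append private jobs to the less loaded of the two, until their loads are equal in $\alpha$, and hence also in $\beta$. Then append one new job to both lists. Give it to $i$ in $\alpha$, and to $i'$ in $\beta$.

The two machines reach the new job simultaneously, so both assignments remain cost-stable. A step raises $d_i$ by one and lowers $d_{i'}$ by one, and thus raises $\sum_id_i^2$ by $2$. This sum never exceeds $2D^3$, so there are at most $T$ steps. Each step raises the maximum load of each assignment by at most one, so all loads are at most $T$.

At the end some machine has $|d_i|=D$. Make it the output, and call early the assignment in which its load is smaller. Finally, append private jobs to its list until this load is $T$.
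\end{proof}

We call this gadget a \emph{switch}. It may have other cost-stable assignments, and our proof does not need to exclude them.

\begin{theorem}\label{thm:eth}
Assuming the ETH, no algorithm decides in time $2^{o(m\log m)}\cdot n^{O(1)}$ whether a game with $n$ unit-length jobs on $m$ identical machines has a NE.
\end{theorem}

\begin{proof}
Let $\varphi$ be a 3SAT formula with $N\ge2$ variables and $\kappa$ clauses. Let $b=\lceil\frac14\log_2N\rceil$ and $D=2^b-1$. Divide the variables into $k=\lceil N/b\rceil$ groups of size $b$, adding unused variables if needed. Identify the truth assignments of each group with the numbers $0,\ldots,D$. An \emph{option} of a clause $c$ is a pair $(i,\theta)$ such that assigning $\theta$ to group $i$ makes a literal of $c$ true. A clause has at most $3(D+1)$ options. Set
\[
T=D^3,\qquad H=T+D,\qquad Z=kD+\kappa,\qquad \ell=ZH+D+1.
\]
We build a list system in stages $f=0,\ldots,Z-1$, and write $\tau_f=fH+T$. The first $kD$ stages are \emph{writing stages}, and $D$ of them belong to each group. Each writing stage $f$ has two jobs, $q_f$ and $q'_f$. The remaining stages are \emph{reading stages}, one for each clause. Each reading stage $f$ has a job $e_f$. There are three kinds of machines.

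\paragraph{Registers.} Group $i$ has two machines, $R_i$ and $R'_i$. The list of $R_i$ begins with new jobs $r_{i,1},\ldots,r_{i,ZH}$, where $q_f$ is inserted right after $r_{i,\tau_f}$ for every writing stage $f$ of group $i$. The list of $R'_i$ begins in the same way, with jobs $r'_{i,u}$ and $q'_f$. Both lists continue with the same sequence of $D$ new \emph{closing jobs}, and each ends with a private job.

\paragraph{The clock.} One machine lists $\ell$ private jobs. For every reading stage $f$, job $e_f$ is inserted right after the $\tau_f$-th of them.

\paragraph{Banks.} There is a \emph{writing bank} and a \emph{reading bank}. Each has $\mu=6D(D+1)$ machines, which form $3(D+1)$ switches. The list of a bank machine has one segment for each stage, followed by $D+1$ private jobs. The writing bank is \emph{active} in the writing stages, and the reading bank in the reading stages. When a bank is not active, each of its segments consists of $H$ private jobs. When it is active, the segments have three parts.
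\begin{enumerate}
\item Every switch gets the lists of Claim~\ref{cl:switch}, on new jobs.
\item Every output machine gets an \emph{action list}. In a writing stage $f$, two switches get the action lists $(q_f)$ and $(q'_f)$. In the reading stage $f$ of a clause, each option $(i,\theta)$ of the clause has its own switch, with action list
\begin{equation}\label{eq:action}
\bigl(r_{i,\,\tau_f+1-\theta},\ \ r'_{i,\,\tau_f+1-(D-\theta)},\ \ e_f\bigr).
\end{equation}
All other action lists are empty.
\item All machines of the bank get the same sequence of new \emph{pool jobs}. Its length is chosen so that parts 1 and 3 contain $\mu H-1$ jobs together.
\end{enumerate}
The last choice is possible, since part 1 has at most $\mu T<\mu H$ jobs. The indices in \eqref{eq:action} lie between $fH+1$ and $(f+1)H$. So these jobs exist, and in the lists of the registers they follow all the inserted jobs.

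The system has exactly $\ell$ jobs per machine. To see this, count each $e_f$ with the reading bank. For every writing stage, count one of $q_f,q'_f$ with the writing bank and the other with the registers of its group. Then each bank has $\mu\ell$ jobs, the clock has $\ell$, and each pair of registers has $2ZH+D+D+2=2\ell$.

\begin{claim}
If $\varphi$ is satisfiable, then the system has a solution.
\end{claim}

\begin{proof}
It suffices to find a cost-stable assignment in which all loads are $\ell$. Indeed, cost-stability gives $C_y\le C_x$ in \eqref{eq:sol}. Every list ends with a private job, so only these jobs complete at time $\ell$, and they precede no job in any list.

Let $\theta_1,\ldots,\theta_k$ encode a satisfying assignment. Give the jobs $r_{i,u}$ to $R_i$, the jobs $r'_{i,u}$ to $R'_i$, and every private job to its machine. In each stage we \emph{select} one switch of the active bank, as follows. In $\theta_i$ of the writing stages of group $i$, select the switch that lists $q'_f$, and give $q_f$ to $R_i$. In the other $D-\theta_i$, select the switch that lists $q_f$, and give $q'_f$ to $R'_i$. In a reading stage, select the switch of an option of the form $(i,\theta_i)$.

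The selected switch uses its early assignment, and its output takes the last job of its action list. The other switches use their late assignments and take no job from their action lists. Each pool job, in order, goes to a least loaded machine of the bank.

Suppose that all bank machines start stage $f$ with load $fH$. Before the pool, their loads are at most $(f+1)H$, and the active bank receives $\mu H$ jobs in the stage. So all bank machines end the stage with load $(f+1)H$. By induction this holds in every stage, and the jobs of parts 1 and 3 are assigned cost-stably. Moreover, the selected output reaches every job of its action list at time $\tau_f$, and the other outputs reach theirs at time $\tau_f+D$. We check the remaining jobs.

A register reaches $q_f$ or $q'_f$ at a time in $[\tau_f,\tau_f+D]$. So each of these jobs goes to the earlier of its two machines, or to one of them in case of a tie.

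The first two jobs of an action list \eqref{eq:action} start on their registers at times $\tau_f+\theta_i-\theta$ and $\tau_f-\theta_i+\theta$. Both times are at most $\tau_f+D$, and both equal $\tau_f$ for the selected switch. So no output reaches these jobs before their registers do. Job $e_f$ starts at time $\tau_f$, and neither the clock nor another output reaches it earlier.

Finally, before the closing jobs, $R_i$ and $R'_i$ have loads $ZH+\theta_i$ and $ZH+D-\theta_i$. Give each closing job, in order, to a less loaded one of them. This is cost-stable and brings both loads to $ZH+D$. With the final private jobs, all loads are $\ell$.
\end{proof}

\begin{claim}
If the system has a solution, then $\varphi$ is satisfiable.
\end{claim}

\begin{proof}
The lists of the registers and the writing bank contain exactly $(2k+\mu)\ell$ distinct jobs. In a solution, these $2k+\mu$ machines must process all of them. Hence every $r_{i,u}$ is on $R_i$, and every $r'_{i,u}$ is on $R'_i$. Let $\theta_i$ and $\theta'_i$ be the numbers of jobs $q_f$ on $R_i$ and of jobs $q'_f$ on $R'_i$. The two registers also process their $D$ closing jobs and two private jobs, and their total load is $2\ell$. Therefore $\theta_i+\theta'_i=D$. We show that $\theta_1,\ldots,\theta_k$ encode a satisfying assignment.

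Consider a clause and its reading stage $f$. The clock processes its $\ell$ private jobs and nothing else. Job $e_f$ precedes the $(\tau_f+1)$-th of them, so \eqref{eq:sol} gives $C_{e_f}\le\tau_f+1$. Job $e_f$ is on the output machine of some option $(i,\theta)$ of the clause. By \eqref{eq:sol}, the first two jobs of its action list also complete by time $\tau_f+1$. Their completion times are
\[
\tau_f+1-\theta+\theta_i\qquad\text{and}\qquad\tau_f+1-(D-\theta)+\theta'_i.
\]
Thus $\theta_i\le\theta$ and $D-\theta_i\le D-\theta$. So $\theta_i=\theta$, and the clause is satisfied.
\end{proof}

By the two claims and Claim~\ref{cl:guard}, we obtain in polynomial time a game with unit-length jobs that has a NE iff $\varphi$ is satisfiable. Since $D=O(N^{1/4})$, its number of machines is $m=2k+2\mu+2=O(N/\log N)$, and so $m\log m=O(N)$. An algorithm as in the statement would therefore solve 3SAT in time $2^{o(N)}$ times a polynomial, contradicting the ETH.
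\end{proof}

\section{Conclusions and Directions for Future Work}

On identical machines, the existence of a NE under rank-based utilities is hard to decide even without any variation in job lengths. With unrestricted lengths, it is hard even for two machines and the LPT policy. Bounding both the number of machines and the integer lengths makes the problem solvable in linear time, because all equilibria stay close to one greedy schedule.

Several questions remain. The reduction for two machines uses exponentially large lengths, and we do not know whether a pseudo-polynomial algorithm exists for a fixed number of machines. Our lower bound matches the algorithm for unit-length jobs, but does not determine the best dependence on $P$. Finally, our algorithm assumes identical speeds and a single set of competitors. It would be interesting to extend it to related machines, and to the competition classes of~\cite{LT25}.

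\begin{thebibliography}{99}

\bibitem{ALS89}
R.~Anderson, L.~Lov\'asz, P.~Shor, J.~Spencer, \'E.~Tardos, and S.~Winograd.
\newblock Disks, balls, and walls: analysis of a combinatorial game.
\newblock {\em American Mathematical Monthly}, 96(6):481--493, 1989.

\bibitem{AWX15}
H.~Aziz, T.~Walsh, and L.~Xia.
\newblock Possible and necessary allocations via sequential mechanisms.
\newblock In {\em Proc.\ IJCAI}, 2015. arXiv:1412.2226.

\bibitem{BT26}
I.~Borenstein and T.~Tamir.
\newblock Coordination mechanisms with time-dependent processing times.
\newblock arXiv:2604.25301, 2026.

\bibitem{CKN04}
G.~Christodoulou, E.~Koutsoupias, and A.~Nanavati.
\newblock Coordination mechanisms.
\newblock In {\em Proc.\ ICALP}, pages 345--357, 2004.

\bibitem{FG19}
M.~Flammini and H.~Gilbert.
\newblock Parameterized complexity of manipulating sequential allocation.
\newblock arXiv:1909.08920, 2019.

\bibitem{GJ79}
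M.~R. Garey and D.~S. Johnson.
\newblock {\em Computers and Intractability: A Guide to the Theory of NP-Completeness}.
\newblock W.~H. Freeman, 1979.

\bibitem{IP01}
R.~Impagliazzo and R.~Paturi.
\newblock On the complexity of $k$-SAT.
\newblock {\em Journal of Computer and System Sciences}, 62(2):367--375, 2001.

\bibitem{LT25}
G.~Lavie and T.~Tamir.
\newblock Coordination mechanisms with rank-based utilities.
\newblock arXiv:2502.03113, 2025.

\bibitem{LMS18}
D.~Lokshtanov, D.~Marx, and S.~Saurabh.
\newblock Slightly superexponential parameterized problems.
\newblock {\em SIAM Journal on Computing}, 47(3):675--702, 2018.

\bibitem{RST21}
V.~Ravindran Vijayalakshmi, M.~Schr\"oder, and T.~Tamir.
\newblock Scheduling games with machine-dependent priority lists.
\newblock {\em Theoretical Computer Science}, 855:90--103, 2021.

\bibitem{RT23}
S.~Rosner and T.~Tamir.
\newblock Scheduling games with rank-based utilities.
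\newblock {\em Games and Economic Behavior}, 140:229--252, 2023.

\end{thebibliography}
\end{document}
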